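# Identical Linear Time-Invariant Sensors Under Unknown Propagation Delays: Universal Consensus Bias and the Speed of Unbiased Synchronization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we ask whether linear processing can remove the bias that propagation delays cause in a self-synchronizing sensor network. We consider identical linear time-invariant sensors of arbitrary, possibly infinite, order. Each broadcasts $m$ real signals and hears only the superposition of its neighbors' delayed signals. We require stability and agreement on one of two test families: a four-node cycle with variable symmetric gains and any common delay, or directed rings of every length with delays in an arbitrarily short interval $[0,\tau_0]$. We prove that, if convergence is exponential or the filters are rational, the consensus value on these networks is the average multiplied by a strictly proper rational function of the delay. This function has degree at most $m$ and real negative poles, and every such function occurs. Hence no such protocol is unbiased. We then construct fractional-order protocols that reach the delay-free consensus value on every quasi-strongly connected digraph, for arbitrary constant delays. Their error is $O(t^{-m/2})$ for odd $m$ and $O(t^{-2/3})$ for $m=2$. In neither case can any protocol of the class improve $O$ to $o$ throughout a test family. For even $m\ge4$ we place the best exponent between $(m-1)/2$ and $m/2$.

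## 1 Introduction and Motivations

A sensor network without a fusion center has to agree on a prescribed function of its measurements, usually without knowing the propagation delays. The known linear protocols meet this requirement only in part. If each node delays its own state together with those of its neighbors, the average is preserved, but stability is in general lost at large delays [2, 3]. If only the received signals are delayed, agreement survives any constant delays [4, 5], but the agreed value depends on them [6].

Scutari, Barbarossa and Pescosolido [1] obtained this dependence in closed form for integrators that synchronize their state derivatives. On every quasi-strongly connected (QSC) digraph their system converges exponentially, to the delay-free value divided by $1+K\bar\tau$. Here $K$ is the coupling gain and $\bar\tau$ is a weighted delay. They cancel this factor by running the network twice and dividing the two results. The same factor has recently appeared in the collective dynamics of heterogeneous agents [7].

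Other remedies are also known. Ratio consensus [8] again ends with a division. The scattering transformation [9] is linear, but it needs bidirectional links and a separate signal on each link, which a radio channel that adds up broadcasts does not provide.

It is therefore natural to ask whether the bias is a defect of first-order dynamics, which better linear filters or more channels would remove. The closest negative results that we know concern different questions. Barkai and Morărescu [10] show that transmission delays destroy periodic agreement trajectories of diffusively coupled linear agents, whereas static agreement survives. Tegling, Bamieh and Sandberg [11] show that certain higher-order consensus laws lose stability on large graphs. To our knowledge, no earlier result decides whether identical linear broadcasting sensors can reach the correct static value for unknown delays, or how fast.

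For identical linear time-invariant (LTI) sensors with $m$ superposed channels, required to work on one of two elementary families of networks, our contributions are the following:

i) We determine all the biases that an exponentially convergent protocol can have. For $m=1$, the formula of [1] is the only possibility, up to a constant factor.

ii) We deduce that no exponentially convergent protocol, and no protocol of finite order, is unbiased.

iii) We construct unbiased linear protocols with polynomial convergence, valid on all QSC digraphs.

iv) We prove that their rate is optimal for every odd $m$ and for $m=2$.

The constructions use fractional integrators. Delayed fractional-order consensus has been studied before [12], and the algebraic decay of fractional systems is classical [13]. What is new here is the cancellation of the slowest terms across channels, and its optimality. For rational filters, the necessity part of i) is closely related to the local theory of stable polynomials in two variables [14]. The main difficulty is to treat arbitrary filters, for which a convergence rate supplies only finitely many asymptotic terms.

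Section 2 sets up the model, Section 3 states and discusses the results, and Section 4 gives examples. Section 5 concludes, and the proofs are in the appendices.

## 2 Linear Protocols Over Superposition Channels

### 2.1 The network and the desired consensus

A *network* consists of $N$ sensors, gains $a_{ij}\ge0$ with $a_{ii}=0$, constant delays $\tau_{ij}\ge0$, and local weights $c_i>0$. We always assume that its digraph is QSC, i.e., that some node reaches all the others. Let $\delta_i=\sum_ja_{ij}$, and define
$$
[\mathbf A(s)]_{ij}=a_{ij}e^{-s\tau_{ij}},\qquad 
\mathbf W(s)=\operatorname{diag}(c_i)^{-1}\big(\operatorname{diag}(\delta_i)-\mathbf A(s)\big).
$$
The matrix $\mathbf W(0)$ is the Laplacian of a QSC digraph. Its zero eigenvalue is therefore simple, with right eigenvector $\mathbf 1$ and a left eigenvector $\tilde{\boldsymbol\gamma}\ge0$, which we normalize by $\tilde{\boldsymbol\gamma}^T\mathbf 1=1$.

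Sensor $i$ holds a real number $g_i$ computed from its measurement. Put
$$
\bar g=\sum_i\tilde\gamma_ig_i,\qquad 
\bar\tau=\sum_{i,j}\frac{\tilde\gamma_i}{c_i}\,a_{ij}\tau_{ij}.
$$
In this notation the synchronized state of [1, Theorem 1] is
$$
\omega^\star=\frac{\bar g}{1+K\bar\tau}. \tag{1}
$$
Our target is the delay-free value $\bar g$, which is also the outcome of the two-run procedure of [1]. On balanced digraphs it equals $\sum_ic_ig_i/\sum_ic_i$. We call a network *normalized* if $c_i=\delta_i=1$ for all $i$.

### 2.2 Admissible protocols

Sensor $i$ broadcasts $\mathbf x_i(t)\in\mathbb R^m$, produces an estimate $z_i(t)\in\mathbb R$, and receives
$$
\mathbf r_i(t)=\sum_ja_{ij}\,\mathbf x_j(t-\tau_{ij}).
$$
All signals vanish for $t<0$. Hats denote Laplace transforms, and $\mathbb C_+$ is the open right half-plane. A *protocol with $m$ channels* is a rule
$$
\hat{\mathbf x}_i=\mathbf H(s)\hat{\mathbf r}_i+\mathbf b(s)\frac{g_i}{s},\qquad 
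\hat z_i=\mathbf h(s)^T\hat{\mathbf r}_i+h_0(s)\frac{g_i}{s}. \tag{2}
$$
The filters are analytic in $\mathbb C_+$, real for real $s$, and bounded by $C(|s|+1/\operatorname{Re}s)^k$ for some $C,k$. Every real causal filter with a tempered impulse response qualifies. Initializing internal states with multiples of $g_i$ is accounted for by $\mathbf b$ and $h_0$.

The sensors are *identical* in the following sense. Their filters may depend on $c_i$ and $\delta_i$, but not otherwise on $i$ or on the network. The system of [1] is a protocol with one channel and output $z_i=\dot x_i$.

### 2.3 Synchronization

**Definition 1.** A protocol is *stable* on a network if its characteristic function
$$
\det\big(\mathbf I-\operatorname{diag}(\mathbf H_i(s))(\mathbf A(s)\otimes\mathbf I_m)\big)
$$
has no zeros in $\mathbb C_+$, where $\mathbf H_i$ is the filter $\mathbf H$ of sensor $i$. It *synchronizes* if it is stable and, for every $\mathbf g$, the outputs are locally integrable functions with a common limit $\omega^\star$. Its *error* is $\max_i|z_i(t)-\omega^\star|$. It is *unbiased* if $\omega^\star=\bar g$ for every $\mathbf g$.

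All constants in convergence rates may depend on the network and on $\mathbf g$. For the negative results we need only one of the following two *test families*.

- $\mathcal F_1$ (*symmetric channels, arbitrary delay*). Four sensors, with $a_{12}=a_{21}=a_{34}=a_{43}=a$ and $a_{23}=a_{32}=a_{14}=a_{41}=1-a$. The gain $a\in(0,1)$ and the common delay $\tau\ge0$ are arbitrary.
- $\mathcal F_2$ (*asymmetric channels, small delay*). Directed rings of every length $N\ge2$, with unit gains and a common delay $\tau\in[0,\tau_0]$. The bound $\tau_0>0$ is fixed, and may be known to the designer.

In both families we take $c_i=1$. These networks are normalized, $\bar g$ is the arithmetic mean, and $\bar\tau=\tau$.

## 3 Achievable Biases and Convergence Rates

Let $\mathcal B_m$ be the set of real rational functions of degree at most $m$ that vanish at infinity and have all their poles in $(-\infty,0)$. The zero function is included.

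**Theorem 1.** *Let a protocol with $m$ channels synchronize on every network of a test family. Assume one of the following:*

**a1)** *For some non-integer $\alpha\ge m/2$, the error is $o(t^{-\alpha})$ on each of these networks. This holds, in particular, if convergence is exponential.*

**a2)** *The filters used on normalized networks are meromorphic at $s=0$. This holds, in particular, if they are rational.*

*Then there is $\beta\in\mathcal B_m$ such that, on every normalized network on which the protocol synchronizes,*
$$
\omega^\star=\beta(\bar\tau)\,\bar g. \tag{3}
$$
*Conversely, for each $\beta\in\mathcal B_m$ there is a protocol with $m$ channels and rational filters that synchronizes exponentially to (3) on every network.*

**Proof.** See Appendix C. ∎

**Corollary 1.** *Under the hypotheses of Theorem 1, the protocol is unbiased for at most $m$ values of the delay in the test family. If $m=1$, then $\beta(\bar\tau)=\beta(0)/(1+K\bar\tau)$ for some $K>0$.*

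Indeed, $1-\beta$ is a nonzero rational function of degree at most $m$, and the second statement just describes $\mathcal B_1$.

An unbiased protocol must thus violate both a1) and a2). The next theorem shows that such protocols exist, and how fast they can be. Define
$$
\alpha_m=\begin{cases}m/2,& m\text{ odd},\\ 2/3,& m=2,\\ (m-1)/2,& m\ge4\text{ even}.\end{cases}
$$

**Theorem 2.**

1. *For each $m\ge1$ there is a protocol with $m$ channels that synchronizes on every network, is unbiased, and has error $O(t^{-\alpha_m})$. Its transmitted signals are bounded.*
2. *If $m$ is odd or $m=2$, no protocol with $m$ channels synchronizes without bias and with error $o(t^{-\alpha_m})$ on every network of a test family.*
3. *If $m$ is even and $\alpha>m/2$, no such protocol does so with error $O(t^{-\alpha})$.*

**Proof.** See Appendix D. ∎

### 3.1 Why the bias appears

On normalized networks a protocol is described by one function $T(s,w)$, rational of degree at most $m$ in $w$, where $w$ stands for an eigenvalue of $\mathbf W(s)$. The disagreement modes have $w$ of order one, and there $T$ must tend to $0$ as $s\to0$. The consensus mode has $w\approx\bar\tau s$, and there an unbiased $T$ must tend to $1$.

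The system of [1] has $T=s/(s+Kw)$. It passes from $0$ to $1$ at the scale $|w|\approx|s|$, which is exactly where the delay acts. To avoid the bias, the passage must occur at an intermediate scale $|w|\approx|s|^\kappa$, $0<\kappa<1$.

The function $s/(s+w^2)$ does this, but one of its poles $w=\pm\mathrm i\sqrt s$ causes instability. The obstruction is general. If $T$ is single-valued around $s=0$, its poles at an intermediate scale form a rotation-invariant set, while stability confines them to a half-plane. So $T$ must branch at $s=0$, and branching produces algebraic tails in time. Theorem 2 measures how weak the branching can be made with $m$ poles.

### 3.2 How to attain the limits

Both constructions use the same cascade. Choose $\kappa\in(0,1]$, gains $K_1,\dots,K_m>0$, and real numbers $\eta_1,\dots,\eta_m$. Let $I^\kappa$ be the integrator of order $\kappa$, with transfer function $s^{-\kappa}$. For $t\ge0$ set $x_i^{(0)}=g_i$ and
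$$
x_i^{(l)}=x_i^{(l-1)}+\frac{K_l}{c_i}\,I^\kappa\big[r_i^{(l)}-\delta_ix_i^{(l)}\big],\quad l=1,\dots,m,\qquad z_i=\sum_{l=1}^m\eta_lx_i^{(l)}. \tag{4}
$$
Stage $l$ uses channel $l$. For $\kappa=1$ and $m=1$, the signal $x_i^{(1)}$ is the state derivative of the system of [1] started from rest. Taking transforms gives
$$
\hat{\mathbf z}(s)=R\big(s^{-\kappa}\mathbf W(s)\big)\frac{\mathbf g}{s},\qquad R(u)=\sum_{l=1}^m\eta_l\prod_{k=1}^l\frac1{1+K_ku}. \tag{5}
$$
The $m$ products in (5) form a basis of the strictly proper rational functions with denominator $\prod_k(1+K_ku)$. Hence every $R\in\mathcal B_m$ can be realized.

## 4 Examples

**Example 1: The flattest bias.** Take $\kappa=1$ and $R(u)=1-\big(Ku/(1+Ku)\big)^m$. Convergence is exponential, and the relative bias is $\big(K\bar\tau/(1+K\bar\tau)\big)^m$. Under the hypotheses of Theorem 1, no protocol with $m$ channels has a bias that vanishes to higher order at $\bar\tau=0$.

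**Example 2: Optimal unbiased protocols.** With all $K_l=1$, the first three protocols of Theorem 2 are as follows.

| Channels | Order $\kappa$ | Output | Error |
|---|---|---|---|
| 1 | $1/2$ | $x^{(1)}$ | $O(t^{-1/2})$ |
| 2 | $1/3$ | $x^{(2)}$ | $O(t^{-2/3})$ |
| 3 | $1/2$ | $3x^{(2)}-2x^{(3)}$ | $O(t^{-3/2})$ |

In the last row $R(u)=(1+3u)/(1+u)^3$. This equals $1-3u^2+8u^3+\cdots$ near zero and $3u^{-2}-8u^{-3}+\cdots$ near infinity. Only odd powers of $u$ produce half-integer powers of $s$, and the terms $u$ and $u^{-1}$ are both absent.

By comparison, the two runs of [1] can be executed in parallel on two channels, and their ratio is unbiased with exponential convergence. On two channels, that single division improves the optimal rate from $t^{-2/3}$ to exponential.

## 5 Concluding Remarks

For identical LTI sensors on a superposition channel, one cannot have stability, absence of bias and exponential convergence together on either test family. If exponential convergence is kept, the possible biases are exactly those in $\mathcal B_m$, so the factor in (1) is not a peculiarity of first-order integrators. If absence of bias is kept, convergence is polynomial, with an exponent that grows as $m/2$.

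We have not determined the exact exponent for even $m\ge4$. The lower bounds do not cover nonlinear or time-varying processing, a designated leader, or separate signals on each link. The constructions assume noiseless links, ideal integrators and a start from rest. They remove the effect of the delays, but not the weights $\tilde\gamma_i$ of an unbalanced digraph.

## Appendix A. Reduction to a Function of Two Variables

Since $\mathbf W(0)$ has a simple zero eigenvalue, near $s=0$ the matrix $\mathbf W(s)$ has an analytic simple eigenvalue $w_0(s)$ with an analytic spectral projector $\boldsymbol\Pi(s)$. First-order perturbation theory gives
$$
w_0(s)=\bar\tau s+O(s^2),\qquad \boldsymbol\Pi(0)=\mathbf 1\tilde{\boldsymbol\gamma}^T. \tag{6}
$$

On normalized networks all sensors use the same filters. Define
$$
p(s,w)=\det\big(\mathbf I-(1-w)\mathbf H(s)\big),
$$
$$
T(s,w)=h_0+(1-w)\,\mathbf h^T\big(\mathbf I-(1-w)\mathbf H\big)^{-1}\mathbf b=\frac{q(s,w)}{p(s,w)}.
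$$
Both $p$ and $q$ are polynomials of degree at most $m$ in $w$, with coefficients analytic in $\mathbb C_+$. The characteristic function is the product of $p(s,w)$ over the eigenvalues $w$ of $\mathbf W(s)=\mathbf I-\mathbf A(s)$. If the protocol is stable and $\boldsymbol\xi^T\mathbf W(s)=w\boldsymbol\xi^T$, then summing (2) with weights $\xi_i$ gives
$$
s\,\boldsymbol\xi^T\hat{\mathbf z}(s)=T(s,w)\,\boldsymbol\xi^T\mathbf g. \tag{7}
$$

On a test network, $w=1-\lambda e^{-s\tau}$, where $\lambda$ is an eigenvalue of $\mathbf A(0)$. In $\mathcal F_1$ these eigenvalues are $\pm1$ and $\pm(2a-1)$, so they fill $[-1,1]$. In $\mathcal F_2$ they are the roots of unity.

Below, a *sector* is a set $\{|\arg s|\le\phi\}$ with $\phi<\pi/2$. The first lemma is in the spirit of the two-variable criteria for delay-independent stability [15].

**Lemma 1.** *If a protocol is stable on a test family, then $p(s,w)\ne0$ for $s\in\mathbb C_+$ and $|1-w|<1$. Moreover, for each sector there is $c>0$ such that $p(s,w)\neq0$ whenever $s$ is in the sector, $0<|s|\le1$ and $|w|<c|s|$.*

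**Proof.** For the first claim we show that the spectral radius satisfies $\rho(\mathbf H(s))\le1$.

*Family $\mathcal F_1$.* By stability, $e^{-s\tau}\mathbf H(s)$ never has a real eigenvalue of modulus at least one. Let $s=\sigma+\mathrm i\nu$ with $\nu\ne0$, and let $\mu$ be an eigenvalue of $\mathbf H(s)$. Some $\tau\in[0,\pi/|\nu|]$ makes $\mu e^{-s\tau}$ real. Hence
$$
U(s):=\log^+\rho(\mathbf H(s))\le\pi\sigma/|\nu|.
$$
For $|\nu|\le\sigma$ we use the growth bound on $\mathbf H$ instead. Together these give $U(s)\le C+k\big|\log|s|\big|$ throughout $\mathbb C_+$.

The function $U$ is subharmonic, by Vesentini's theorem that the logarithm of the spectral radius of an analytic matrix function is subharmonic [16]. For $\epsilon>0$, the subharmonic function $U-\epsilon\operatorname{Re}(s^{1/2}+s^{-1/2})$ has nonpositive upper limit at every boundary point of $\mathbb C_+$, including $0$ and $\infty$. It is therefore nonpositive. Letting $\epsilon\to0$ gives $U=0$.

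*Family $\mathcal F_2$.* Fix $\tau\in(0,\tau_0]$. The function $\det(\mathbf I-\lambda e^{-s\tau}\mathbf H(s))$ has no zeros in $\mathbb C_+$ when $\lambda$ is a root of unity. For every $\lambda$ it tends to $1$ as $s\to+\infty$. By Hurwitz's theorem it has no zeros for any $|\lambda|=1$. Thus the continuous function $\rho(e^{-s\tau}\mathbf H(s))$ never equals $1$. It tends to $0$ as $s\to+\infty$, so it is always below $1$. Now let $\tau\to0$.

For the second claim, let $\mu_l$ be the eigenvalues of $\mathbf H(s)$. Stability at $\tau=0$ gives $\mu_l\ne1$, so $\operatorname{Re}(1-\mu_l)>0$. The function
$$
\Phi(s)=\operatorname{tr}(\mathbf I-\mathbf H(s))^{-1/2}=\sum_l(1-\mu_l)^{-1/2}
$$
is analytic, and each term has argument in $(-\pi/4,\pi/4)$. Hence $\operatorname{Re}\Phi^2>0$ and $|1-\mu_l|^{-1}\le2|\Phi|^2$. By the Schwarz–Pick lemma, an analytic function with positive real part on $\mathbb C_+$ is $O(1/\operatorname{Re}s)$ for $|s|\le1$. So $|1-\mu_l|\ge c|s|$ in the sector. The claim follows from $p=\prod_l(1-\mu_l+w\mu_l)$ and $|\mu_l|\le1$. ∎

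Fix $2m+1$ distinct eigenvalues $\lambda_l\ne1$ and $2m+1$ distinct positive delays $\tau_l$ that occur in the test family. We call $1-\lambda_l$ the *outer points* and $1-e^{-s\tau_l}$ the *inner points*. Together they are the *test points*.

**Lemma 2.** *Let a protocol synchronize on a test family, and let $\alpha>0$ be a non-integer. Assume that the error is $o(t^{-\alpha})$ on each network of the family, or that a2) holds. Then for each test point $w(s)$ there is a polynomial $f$ of degree less than $\alpha$ such that*
$$
T(s,w(s))=f(s)+o(|s|^\alpha)\qquad(s\to0\text{ in any sector}). \tag{8}
$$
*At the outer points $f(0)=0$. If the protocol is unbiased, then $f(0)=1$ at the inner points.*

**Proof.** For an outer point, apply (7) with zero delay and a left eigenvector $\boldsymbol\xi$ for $\lambda_l$. Then $\boldsymbol\xi^T\mathbf 1=0$, and we choose $\mathbf g$ with $\boldsymbol\xi^T\mathbf g\ne0$. For an inner point, apply (7) with delay $\tau_l$ and $\boldsymbol\xi=\mathbf g=\mathbf 1$. In both cases
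$$
T(s,w(s))=f_0+s\hat y(s),
$$
where $y$ is a linear combination of the functions $z_i-\omega^\star$. The constant $f_0$ has the value stated for $f(0)$.

Under a2), the left side is meromorphic at $0$. By the final value theorem it tends to $f_0$ as $s\to0^+$. It is thus analytic at $0$, and (8) follows.

Otherwise $y(t)=o(t^{-\alpha})$. Let $k=\lfloor\alpha\rfloor$ and $E(x)=e^{-x}-\sum_{l<k}(-x)^l/l!$. The moments of $y$ of order below $k$ converge, so $\hat y(s)$ is a polynomial of degree below $k$ plus $\int_0^\infty y(t)E(st)\,dt$. In a sector, $|E(x)|\le C\min(|x|^k,|x|^{k-1})$.

Given $\epsilon>0$, choose $t_0$ with $|y(t)|\le\epsilon t^{-\alpha}$ for $t\ge t_0$. The integral is then at most
$$
O(|s|^k)+C\epsilon|s|^{\alpha-1}\int_0^\infty x^{-\alpha}\min(x^k,x^{k-1})\,dx .
$$
The last integral is finite because $k<\alpha<k+1$. So the remainder is $o(|s|^{\alpha-1})$, which proves (8). ∎

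## Appendix B. Preliminary Results

### B.1 Rational functions at two scales

For a polynomial $P(w)=P_*\prod_l(w-w_l)=\sum_lP_lw^l$, put
$$
M_r(P)=|P_*|\prod_l\max(r,|w_l|),\qquad \|P\|_r=\max_l|P_l|r^l .
$$
The first quantity is the Mahler measure on the circle $|w|=r$. The two are comparable, with constants depending only on a bound for the degree. For a quotient set $M_r(Q/P)=M_r(Q)/M_r(P)$, with $M_r(0)=0$. Part 2 below is an elementary estimate of Zolotarev type.

**Lemma 3.** *Let $F=Q/P$, with $\deg P,\deg Q\le2m$.*

1. *Suppose that $P\ne0$ and $|F|\le\epsilon$ at $2m+1$ points $ru_l$, where $|u_l|\le C_0$ and $|u_l-u_k|\ge1/C_0$ for $l\neq k$. Then $M_r(F)\le C\epsilon$, with $C$ depending only on $m$ and $C_0$.*
2. *If $0<\sigma\le r\le1$, then $M_r(F)\le\sigma^{-m/2}\max\{M_\sigma(F),M_1(F)\}$.*
3. *A sequence of such functions with $M_1(F)\to0$ has a subsequence that tends to zero locally uniformly outside a finite set.*

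**Proof.** 1. At the given points, $|Q|\le C\epsilon\|P\|_r$. Lagrange interpolation gives $\|Q\|_r\le C\epsilon\|P\|_r$.

2. Let $x=\log r$ range over $[\log\sigma,0]$, an interval of length $\ell=\log(1/\sigma)$. The function $\log M_r(Q)$ is convex in $x$, so it lies below its chord. Each function $\max(x,\log|w_l|)$ lies at most $\ell/4$ below its chord, and $P$ has at most $2m$ roots. Hence $\log M_r(F)$ exceeds its chord by at most $m\ell/2$.

3. Normalize $\|P\|_1=1$ and pass to a subsequence along which $P$ converges. Its limit is nonzero, while $Q\to0$. ∎

The outer points satisfy the hypothesis of part 1 with $r=1$. For small $s$, the inner points satisfy it with $r=|s|$. Parts 1 and 2 therefore give the following *comparison principle*. If $F_s$ is a difference of two rational functions of degree at most $m$, both finite at the test points, then
$$
F_s=o(|s|^{m/2})\text{ at all test points}\quad\Longrightarrow\quad\sup_{|s|\le r\le1}M_r(F_s)\to0. \tag{9}
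$$

### B.2 Convergence of the cascade

For $R$ in (5), write $R(u)=\sum_{l\ge0}R_lu^l$ near zero and $R(u)=\sum_{l\ge1}R_{-l}u^{-l}$ near infinity.

**Lemma 4.** *The cascade (4) is a protocol with $m$ channels. On every network it synchronizes, with bounded transmitted signals.*

1. *If $\kappa=1$, then $\omega^\star=R(\bar\tau)\bar g$ and convergence is exponential.*
2. *If $\kappa<1$, then $\omega^\star=R(0)\bar g$. The error is $O(t^{-\alpha})$ for any $\alpha>0$ that is at most every non-integer element of*
$$
\{l(1-\kappa):l\ge1,\ R_l\ne0\}\cup\{l\kappa:l\ge1,\ R_{-l}\ne0\}.
$$

**Proof.** Stage $l$ at sensor $i$ reads
$$
\hat x_i^{(l)}=\frac{s^\kappa\hat x_i^{(l-1)}+(K_l/c_i)\hat r_i^{(l)}}{s^\kappa+K_l\delta_i/c_i}.
$$
So the filters are admissible and $\mathbf H_i$ is triangular. The zeros of the characteristic function in $\mathbb C_+$ are those of the functions
$$
\chi_l(s)=\det\big(s^\kappa\mathbf I+K_l\mathbf W(s)\big).
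$$
For $\operatorname{Re}s\ge0$, Gershgorin's theorem places the spectrum of $\mathbf W(s)$ in $\mathbb C_+\cup\{0\}$. Thus $\chi_l(s)\ne0$ for $\operatorname{Re}s\ge0$, $s\ne0$, which proves stability.

Since $\mathbf W$ is bounded on $\operatorname{Re}s\ge-1$, the functions $\chi_l$ have no zeros of large modulus there. By (6) they have no small nonzero zeros either, even for $|\arg s|\le\pi$. By compactness there is a small $\varepsilon\in(0,1)$ such that $\hat{\mathbf z}$ continues analytically to $\operatorname{Re}s\ge-\varepsilon$, cut along $[-\varepsilon,0]$.

Near $s=0$ the matrix $\mathbf V=(\mathbf W+\boldsymbol\Pi)^{-1}(\mathbf I-\boldsymbol\Pi)$ is analytic, and
$$
R(s^{-\kappa}\mathbf W)=R\big(s^{-\kappa}w_0(s)\big)\boldsymbol\Pi(s)+\sum_{l\ge1}R_{-l}\,s^{l\kappa}\mathbf V(s)^l. \tag{10}
$$
If $\kappa=1$, this is analytic at $0$, with value $R(\bar\tau)\mathbf 1\tilde{\boldsymbol\gamma}^T$. If $\kappa<1$, the first term equals
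$$
\sum_{l\ge0}R_l\,s^{l(1-\kappa)}\big(w_0(s)/s\big)^l\,\boldsymbol\Pi(s),
$$
so (10) tends to $R(0)\mathbf 1\tilde{\boldsymbol\gamma}^T$. Both series converge geometrically for small $s$, and only the terms with non-integer exponents jump across the cut. The jump of (10) at $s=-x$ is therefore $O(x^\alpha)$.

At infinity, $\hat{\mathbf z}(s)-R(0)\mathbf g/(s+1)=O(|s|^{-1-\kappa})$. Hence $\mathbf z$ is continuous for $t\ge0$, and we may move the inversion contour to $\operatorname{Re}s=-\varepsilon$, adding a loop around the cut. This gives
$$
\mathbf z(t)=\omega^\star\mathbf 1+O\Big(\int_0^\varepsilon x^{\alpha-1}e^{-xt}dx\Big)+O(e^{-\varepsilon t}),
$$
where the middle term is $O(t^{-\alpha})$ and is absent if $\kappa=1$. The same argument applies to each $\mathbf x^{(l)}$, which is therefore bounded. ∎

## Appendix C. Proof of Theorem 1

### C.1 Sufficiency

Given $\beta\in\mathcal B_m$, use the cascade with $\kappa=1$ and $R=\beta$, and apply Lemma 4.

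### C.2 Necessity

We replace $T$ by a model that can be continued around $s=0$, and compare the branches of the model with each other and with $T$.

**Step 1: A model with Puiseux coefficients.** By Lemma 2, each test point $w(s)$ has a polynomial $f$ with $T(s,w(s))=f(s)+o(|s|^{m/2})$ in sectors.

We use the curve selection lemma [17] in the following form. Let a subset of a real Euclidean space be defined by finitely many strict inequalities between real-analytic functions, and let the origin lie in its closure. Then some real-analytic curve starts at the origin and lies in the set for all small positive values of its parameter.

Apply it to the set of $(s,\eta,P,Q)$, where $s,\eta>0$ and $P,Q$ are complex polynomials of degree at most $m$, such that at every test point
$$
\big|Q(w(s))-f(s)P(w(s))\big|^2<\eta\,s^m\,\big|P(w(s))\big|^2 .
$$
Taking for $(P,Q)$ small multiples of $(p(s,\cdot),q(s,\cdot))$ shows that the origin lies in the closure. We obtain a curve with parameter $\theta$, and after an analytic change of parameter we may assume $s=\theta^n$ for an integer $n\ge1$.

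The coefficients of $P_\theta$ and $Q_\theta$ are convergent power series, so they extend to small complex $\theta$. Put $\tilde T(\theta,w)=Q_\theta(w)/P_\theta(w)$. At each test point, $\tilde T(\theta,w(\theta^n))-f(\theta^n)$ is meromorphic at $\theta=0$. It is $o(|\theta|^{nm/2})$ for positive $\theta$, and hence also for complex $\theta$.

Let $\zeta=e^{2\pi\mathrm i/n}$, so that $\theta$ and $\zeta\theta$ give the same $s$. By (9),
$$
\sup_{|s|\le r\le1}M_r\big(\tilde T(\zeta\theta,\cdot)-\tilde T(\theta,\cdot)\big)\to0\qquad(\theta\to0^+), \tag{11}
$$
$$
\sup_{|s|\le r\le1}M_r\big(T(s,\cdot)-\tilde T(\theta,\cdot)\big)\to0\qquad(s=\theta^n\to0\text{ in a sector}). \tag{12}
$$
If $Q_\theta\equiv0$, set $\beta=0$ and go to Step 4.

**Step 2: The Newton polygon.** For real $x$ write $s^x=\exp(nx\log\theta)$, with $\arg\theta$ held fixed as $\theta\to0$. Suppose that the coefficient of $w^l$ in $P_\theta$, when it is not identically zero, has leading term $P_l^*s^{\nu_l}$. For real $\kappa$ define
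$$
v_P(\kappa)=\min_l(\nu_l+l\kappa),\qquad P^{[\kappa]}(u)=\sum_{l\text{ minimizing}}P_l^*u^l .
$$
The right and left derivatives of $v_P$ at $\kappa$ are the smallest and the largest minimizing index. Make the same definitions for $Q$, and put $v=v_Q-v_P$ and $G_\kappa=Q^{[\kappa]}/P^{[\kappa]}$.

Then $v$ is continuous and piecewise linear, and $G_\kappa$ is a nonzero rational function of degree at most $m$. Locally uniformly outside a finite set,
$$
s^{-v(\kappa)}\,\tilde T(\theta,s^\kappa u)\to G_\kappa(u). \tag{13}
$$
Moreover,
$$
|G_\kappa(u)|\asymp|u|^{v'(\kappa+)}\ \ (u\to0),\qquad |G_\kappa(u)|\asymp|u|^{v'(\kappa-)}\ \ (u\to\infty). \tag{14}
$$
We also have $M_{|s|^\kappa}(\tilde T(\theta,\cdot))\asymp|s|^{v(\kappa)}$. The model tends to zero at the outer points and is bounded at the inner points. By part 1 of Lemma 3,
$$
v(0)>0,\qquad v(1)\ge0. \tag{15}
$$

**Step 3: No transition at an intermediate scale.** Let $0<\kappa<1$ and $v(\kappa)\le0$. We claim that $G_\kappa$ has no finite nonzero pole. Note that the factor $s^{-v(\kappa)}$ is bounded.

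Replacing $\theta$ by $\zeta\theta$ multiplies $s^x$ by $e^{2\pi\mathrm ix}$. So (11), (13) and part 3 of Lemma 3 give
$$
G_\kappa(u)=e^{2\pi\mathrm iv(\kappa)}\,G_\kappa(e^{-2\pi\mathrm i\kappa}u).
$$
The set of finite nonzero poles is thus invariant under a nontrivial rotation. Its elements must sum to zero.

Next let $s\to0$ on a ray $\arg s=\phi$, with $|\phi|<\pi/2$ and $\arg\theta=\phi/n$. By (12), (13) and part 3 of Lemma 3, along a subsequence
$$
s^{-v(\kappa)}\,T(s,s^\kappa u)\to G_\kappa(u)
$$
locally uniformly outside a finite set. On any compact subset of the half-plane $\operatorname{Re}(e^{\mathrm i\kappa\phi}u)>0$, we have $|1-s^\kappa u|<1$ for small $s$. By Lemma 1 the functions on the left are analytic there. By the maximum principle, $G_\kappa$ has no pole in this half-plane.

Taking $\phi=\pm\pi/4$ shows that every finite nonzero pole has negative real part. A nonempty set of such numbers cannot sum to zero, which proves the claim.

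Thus $G_\kappa$ is a Laurent polynomial, and (14) yields
$$
v'(\kappa+)\le v'(\kappa-)\qquad\text{whenever }0<\kappa<1\text{ and }v(\kappa)\le0. \tag{16}
$$
It follows that $v>0$ on $[0,1)$. Otherwise, by (15), the smallest minimizer $\kappa$ of $v$ on $[0,1]$ would lie in $(0,1)$ and have $v(\kappa)\le0$. At that point $v'(\kappa-)<0\le v'(\kappa+)$, contradicting (16).

Set $\beta=0$ if $v(1)>0$, and $\beta=G_1$ if $v(1)=0$. In the second case $v'(1-)<0$, so $\beta(\infty)=0$ by (14). In both cases $\beta$ has degree at most $m$, and $\tilde T(\theta,su)\to\beta(u)$ locally uniformly outside a finite set.

**Step 4: Identification of the consensus value.** Fix a ray $\arg s=\phi$ in $\mathbb C_+$. By (12), every sequence $s\to0$ on it has a subsequence along which
$$
T(s,su)\to\beta(u) \tag{17}
$$
locally uniformly outside a finite set. By Lemma 1, for small $s$ the left side is analytic on any given compact subset of
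$$
\Omega_\phi=\{\operatorname{Re}(e^{\mathrm i\phi}u)>0\}\cup\{|u|<c\}.
$$
By the maximum principle, $\beta$ has no poles in $\Omega_\phi$, and (17) holds locally uniformly on all of $\Omega_\phi$. Since the limit is always the same, no subsequence is needed.

The sets $\Omega_\phi$ cover $\mathbb C\setminus(-\infty,0)$. Also, $T(s,su)$ is real for positive $s$ and $u$. Hence $\beta\in\mathcal B_m$.

Finally, take any normalized network on which the protocol synchronizes. Apply (7) with $w=w_0(s)$ and $\boldsymbol\xi^T=\tilde{\boldsymbol\gamma}^T\boldsymbol\Pi(s)$, and let $s\to0^+$. The left side tends to $\omega^\star$ by the final value theorem. Since $w_0(s)/s\to\bar\tau\in\Omega_0$, the right side tends to $\beta(\bar\tau)\bar g$. This proves (3). ∎

## Appendix D. Proof of Theorem 2

### D.1 Achievability

*Odd $m$.* Let $J(u)=u^m/(1-u^2)^m$, and let $S$ be its principal part at $u=-1$. Then $S\in\mathcal B_m$. Since $J$ is odd and vanishes at infinity,
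$$
J(u)=S(u)-S(-u).
$$
The residues of $S(u)/u$ sum to zero. Integrating $J(u)/u$ along the imaginary axis and closing the contour to the left, we obtain
$$
-S(0)=\operatorname*{Res}_{u=-1}\frac{J(u)}u=\frac{(-1)^{(m-1)/2}}{2\pi}\int_{-\infty}^{\infty}\frac{y^{m-1}}{(1+y^2)^m}\,dy .
$$
This is nonzero because $m-1$ is even.

Take $R=S/S(0)$ and $\kappa=1/2$. Then $R(0)=1$, and the odd part of $R$ is a multiple of $J$. That part is $O(u^m)$ at zero and $O(u^{-m})$ at infinity. Hence $R_l=R_{-l}=0$ for all odd $l<m$, and Lemma 4 applies with $\alpha=m/2$.

*$m=2$.* Take $R(u)=(1+u)^{-2}$ and $\kappa=1/3$. The exponents in Lemma 4 are $2l/3$ for $l\ge1$ and $l/3$ for $l\ge2$. So $\alpha=2/3$ is allowed.

*Even $m\ge4$.* Use the protocol with $m-1$ channels and leave one channel idle.

### D.2 Optimality

For odd $m$, an error $o(t^{-m/2})$ satisfies a1). For even $m$, an error $O(t^{-\alpha})$ with $\alpha>m/2$ satisfies a1) with a slightly smaller non-integer exponent. In both cases Corollary 1 rules out an unbiased protocol.

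It remains to treat $m=2$. Suppose that a protocol is unbiased with error $o(t^{-2/3})$ on a test family. We let $s\to0$ in the sector $|\arg s|\le\pi/4$, and write
$$
\sigma=|s|,\qquad p=p_0+p_1w+p_2w^2,\qquad X=\|p\|_1,\qquad Y=\|p\|_\sigma .
$$

**Step 1: The middle coefficient is negligible.** By Lemma 2, $T=o(\sigma^{2/3})$ at the outer points and $1-T=o(\sigma^{2/3})$ at the inner points. Part 1 of Lemma 3 gives
$$
\|q\|_1\le\epsilon X,\qquad \|p-q\|_\sigma\le\epsilon Y,\qquad \epsilon=o(\sigma^{2/3}).
$$
We may assume $\epsilon\ge\sigma$. Adding the bounds on the coefficients of $q$ and $p-q$, we get
$$
|p_l|\le\epsilon\,(X+\sigma^{-l}Y),\qquad l=0,1,2. \tag{18}
$$
Since $\sigma^2X\le Y\le X$, this gives $|p_0|\le2\epsilon X$ and $|p_2|\le2\epsilon Y/\sigma^2$. The definitions of $X$ and $Y$, together with $\epsilon\ge\sigma$, then yield
$$
Y\le2\epsilon X,\qquad X\le2\epsilon Y/\sigma^2 .
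$$
Using (18) with $l=1$,
$$
\frac{|p_1|}{\sqrt{XY}}\le\epsilon\Big(\sqrt{X/Y}+\sigma^{-1}\sqrt{Y/X}\Big)\le\frac{2\sqrt2\,\epsilon^{3/2}}{\sigma}\to0 .
$$
In particular $|p_1|=o(X)$ and $\sigma|p_1|=o(Y)$. So $X=|p_2|$ and $Y=|p_0|$ for small $s$.

The function $\Psi=p_0/p_2$ is therefore analytic and nonzero near the vertex of the sector, with
$$
|\Psi|\le2\epsilon=o(\sigma^{2/3}). \tag{19}
$$
Since $p_1=o(\sqrt{|p_0p_2|})$, the roots of $p(s,\cdot)$ are $\pm\mathrm i\sqrt\Psi\,(1+o(1))$.

**Step 2: Stability contradicts (19).** By Lemma 1 both roots satisfy $|1-w|\ge1$, that is, $\operatorname{Re}w\le|w|^2/2$. They are asymptotically opposite and tend to zero, so both are asymptotically imaginary. Hence $\Psi/|\Psi|\to1$.

The principal branch of $\log\Psi$ is thus analytic near the vertex, and its imaginary part tends to zero. For $s>0$, the gradient estimate for harmonic functions on the disc with center $s$ and radius $s/2$ gives $s\Psi'(s)/\Psi(s)\to0$. Integrating,
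$$
\log|\Psi(s)|=o\big(\log(1/s)\big)\qquad(s\to0^+),
$$
which contradicts (19). ∎

## References

[1] G. Scutari, S. Barbarossa and L. Pescosolido, "Distributed decision through self-synchronizing sensor networks in the presence of propagation delays and asymmetric channels," *IEEE Trans. Signal Processing*, vol. 56, 2008; arXiv:0709.2410.

[2] R. Olfati-Saber and R. M. Murray, "Consensus problems in networks of agents with switching topology and time-delays," *IEEE Trans. Automatic Control*, vol. 49, 2004.

[3] P.-A. Bliman and G. Ferrari-Trecate, "Average consensus problems in networks of agents with delayed communications," *Automatica*, vol. 44, 2008.

[4] L. Moreau, "Stability of continuous-time distributed consensus algorithms," *Proc. IEEE Conf. on Decision and Control*, 2004.

[5] U. Münz, A. Papachristodoulou and F. Allgöwer, "Delay robustness in consensus problems," *Automatica*, vol. 46, 2010.

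[6] F. M. Atay, "The consensus problem in networks with transmission delays," *Phil. Trans. R. Soc. A*, vol. 371, 2013.

[7] S. Jeong, J. G. Lee and H. Shim, "Emergent behavior is robust to communication delays at the cost of slower system evolution," arXiv:2608.09038, 2026.

[8] C. N. Hadjicostis and T. Charalambous, "Average consensus in the presence of delays in directed graph topologies," *IEEE Trans. Automatic Control*, vol. 59, 2014.

[9] T. Hatanaka, N. Chopra, T. Ishizaki and N. Li, "Passivity-based distributed optimization with communication delays using PI consensus algorithm," *IEEE Trans. Automatic Control*, vol. 63, 2018.

[10] G. Barkai and I.-C. Morărescu, "How network perturbations distort agreement trajectories in LTI multi-agent systems," arXiv:2607.18913, 2026.

[11] E. Tegling, B. Bamieh and H. Sandberg, "Scale fragilities in localized consensus dynamics," *Automatica*, vol. 153, 2023.

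[12] J. Shen, J. Cao and J. Lu, "Consensus of fractional-order systems with non-uniform input and communication delays," *Proc. Inst. Mech. Eng., Part I*, vol. 226, 2012.

[13] D. Matignon, "Stability results for fractional differential equations with applications to control processing," *Proc. Computational Engineering in Systems Applications*, 1996.

[14] K. Bickel, G. Knese, J. E. Pascoe and A. Sola, "Local theory of stable polynomials and bounded rational functions of several variables," arXiv:2109.07507, 2021.

[15] E. W. Kamen, "Linear systems with commensurate time delays: stability and stabilization independent of delay," *IEEE Trans. Automatic Control*, vol. 27, 1982.

[16] E. Vesentini, "On the subharmonicity of the spectral radius," *Boll. Un. Mat. Ital.* (4), vol. 1, 1968.

[17] S. Łojasiewicz, *Ensembles semi-analytiques*, IHES lecture notes, 1965.
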